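# Low-Rank Samples in Decentralized Zeroth-Order Non-convex Optimization: Optimal Rates and a Threshold at Rank Three

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a network of $n$ nodes that seeks an $\epsilon$-stationary point of a stochastic non-convex objective on $\mathbb R^d$ using only function values. The best known sampling complexity is $O(dn^{-1}\epsilon^{-3})$ per node. Often each sample function depends on only $k$ unknown linear forms of the variable, while the objective depends on all $d$. Generalized linear models have $k=1$. We show that this rank decides the complexity.

For $k\le2$, the optimal complexity is $\tilde\Theta(\min\{d,\epsilon^{-2}\}n^{-1}\epsilon^{-2})$. It is attained without smoothness and with logarithmically many exchanges of information, although the local computation is exponential in $d$. For $k\ge3$, it is $\Omega(n^{-1}\epsilon^{-3+O(1/\sqrt d)})$, so the exponent of variance reduction cannot be improved in general. For every $k$, a polynomial-time method replaces the factor $d$ in the $\epsilon^{-3}$ term by $k$.

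## 1 Introduction

In decentralized optimization, the nodes of a graph $\mathcal G$ cooperate to solve
$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n\mathbb E_{\xi_i}F_i(x;\xi_i).\tag{1}$$
Node $i$ can sample only its own function and can talk only to its neighbors.

With stochastic gradients, variance reduction finds a point with $\|\nabla f\|\le\epsilon$ in $O(\epsilon^{-3})$ queries [1], and a network divides this cost by $n$ [2]. The exponent is optimal under mean-squared smoothness in high dimension [3].

With function values, stochastic gradient descent needs $O(d\epsilon^{-4})$ queries [4], or $O(dn^{-1}\epsilon^{-4})$ per node [5]. Chen, Chen and Wei [6] proposed DZOVR, which improves this to $O(dn^{-1}\epsilon^{-3})$ for smooth samples. They note the loss of a factor $d$ against first-order methods and leave the non-smooth case open. For Lipschitz samples, a Goldstein $(\delta,\epsilon)$-stationary point costs $O(d\delta^{-1}\epsilon^{-3})$ values [7], and Xia and Yuan [8] proved a matching lower bound in a range of parameters. Getting within distance $\delta$ of an $\epsilon$-stationary point can take exponentially many queries [9].

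These bounds treat the sample functions as arbitrary. The benchmark in [6], however, is the sigmoid least-squares loss $(y-1/(1+e^{-\langle a,x\rangle}))^2$, in which each sample varies along a single direction. Multiclass linear models, matrix completion and losses with sparse features also have samples that vary along few directions. We call the number of directions the *rank*. The directions change from sample to sample, so $f$ need not have any low-dimensional structure.

Several earlier results bear on this setting. A bounded Hessian trace removes $d$ from zeroth-order gradient descent [10, 11], but leaves the rate $\epsilon^{-4}$. Uniform convergence of gradients [12, 13] bounds the number of samples, but not the number of queries. A single low-rank function can be recovered from point values [14, 15], but recovering every sample accurately is too expensive. This paper asks whether the factors $d$ and $\epsilon^{-3}$ are needed when samples have low rank.

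**Table 1.** Sampling complexity per node. Rows without $n$ are centralized.

| Result | Samples | Smooth | Polynomial time | Sampling complexity |
|---|---|---|---|---|
| [5] | general | yes | yes | $O(dn^{-1}\epsilon^{-4})$ |
| DZOVR [6] | general | yes | yes | $O(dn^{-1}\epsilon^{-3})$ |
| [7] | general | no | yes | $O(d\delta^{-1}\epsilon^{-3})$ |
| [10] | fixed rank | yes | yes | $O(\epsilon^{-4})$ |
| **Theorems 1, 3** | rank $\le2$ | no | for fixed $d$ | $\tilde\Theta(\min\{d,\epsilon^{-2}\}n^{-1}\epsilon^{-2})$ |
| **Theorem 2** | rank $1$ | yes | yes | $\tilde O(n^{-1}(\epsilon^{-3}+d\epsilon^{-2}))$ |
| **Theorem 2** | rank $k$ | yes | yes | $\tilde O(kn^{-1}(\epsilon^{-3}+d^2\epsilon^{-2}))$ |
| **Theorem 4** | rank $3$ | yes | lower bound | $\Omega(n^{-1}\epsilon^{-3+O(1/\sqrt d)})$ |

### 1.1 Contributions

- For rank at most two, we determine the minimax sampling complexity in all parameters, up to logarithms. Finding a stationary point costs no more than estimating one gradient by two-point differences. Smoothness and the initial gap enter the upper bound only through logarithms.
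- We prove that the threshold is sharp. Smooth samples of rank three force the exponent $3-O(d^{-1/2})$, even if samples can be reused and all their derivatives are returned.
- We give a polynomial-time method whose $\epsilon^{-3}$ term is free of $d$. For generalized linear models it is optimal when $1/\epsilon\lesssim d\lesssim1/\epsilon^2$.

### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\partial f$ for the Clarke subdifferential. The letters $c,C$ denote positive constants, and a tilde hides polylogarithmic factors in the parameters. Let $\xi=(i,\xi_i)$ with $i$ uniform, and put $F(x;\xi)=F_i(x;\xi_i)$, so that $f=\mathbb EF$.

### 1.3 Outline

Section 2 presents the algorithms and their guarantees, Section 3 the lower bounds, and Section 4 the remaining questions. All proofs are in the appendices.

## 2 Main Results

### 2.1 Preliminaries

**Oracle.** A node may draw independent samples, keep them, and evaluate them exactly at any points. It learns nothing else about them. The *sampling complexity* is the largest expected number of evaluations at a node, for a method that succeeds with probability at least $2/3$ on every instance.

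**Network.** The nodes share a random seed and assign each new sample to a uniformly random node. A fixed budget of $Q$ evaluations thus gives sampling complexity $Q/n$. In an *exchange*, every node floods one message, which takes $\operatorname{diam}\mathcal G$ rounds.

**Stationarity.** A point is *$(\delta,\epsilon)$-near-stationary* if it is within distance $\delta$ of some $\bar x$ with $\operatorname{dist}(0,\partial f(\bar x))\le\epsilon$. This implies Goldstein stationarity. If $f$ is $L$-smooth, it gives $\|\nabla f\|\le\epsilon+L\delta$.

### 2.2 Algorithm

Let $k\le2$. The method has three layers.

**A model of one sample.** Fix a sample $F$ and a resolution $r\in\{1,\frac12,\frac14,\dots\}$. Put $m=\lceil Cr^{-k}\log(2/r)\rceil$ and $S=md^2r^{-10}$. Draw $\log(1/t)$ uniformly from $[S,2S]$, and write $q(g,e)=(F(g+te)-F(g))/t$.

1. Draw $g_1,\dots,g_m\sim N(0,I_d)$ and uniform unit vectors $e'_1,\dots,e'_k$. Compute the sketches $y_l=(q(g_l,e_i'))_{i\le k}$.
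2. Among the $y_l$, choose a basis of their span with maximal volume, that is, a barycentric spanner [16].
3. For the chosen indices, compute $\hat v_l=(q(g_l,e_i))_{i\le d}$ along the coordinate vectors. Let $\hat V$ be the span of these at most $k$ vectors.
4. In orthonormal coordinates of $\hat V$, interpolate $F-F(0)$ multilinearly on the grid of spacing $r$ in $[-1,1]^{\dim\hat V}$. Let $F_r(x)$ be this interpolant at the projection of $x$ onto $\hat V$.

This takes $\tilde O(d+r^{-k})$ evaluations.

**A surrogate of the objective.** For $\tau=2^{-\ell}$, put $N_j=\lceil\tau^{-2}\min\{1,d4^{-j}\}\rceil$ and $F_2=0$. With independent samples $\xi_{jl}$, form the multilevel Monte Carlo [17] estimate
$$\hat f(w)=\sum_{j=0}^{\ell}\frac1{N_j}\sum_{l=1}^{N_j}\big(F_{2^{-j}}(w;\xi_{jl})-F_{2^{1-j}}(w;\xi_{jl})\big).\tag{2}$$
At resolution $r$ the variance is of order $r^2$ and the grid costs $r^{-k}$. The product is bounded exactly when $k\le2$.

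**Shrinking balls.** The outer loop is an approximate form of Ekeland's principle [18]. It is related to recursive regularization [19] and to gradient flow trapping [20].

> **Algorithm 1: Decentralized zeroth-order multilevel search**
>
> **Input:** $G,\Delta,\epsilon,\delta$. Set $J=\max\{1,\lceil\log_2\frac{2\Delta}{\delta\epsilon}\rceil\}$, $\mu=\frac{\epsilon}{2J}$ and $x^0=0$. Take the largest $\tau=2^{-\ell}\le1$ with $C_0G\tau\log^{3/2}(2/\tau)\le\mu/16$, where $C_0$ is the constant of Lemma 3.
>
> **For** $j=0,\dots,J-1$:
> 1. Put $\Lambda_j=2^{-j}\Delta/\mu$. Build and exchange $2\lceil4\log(12J)\rceil+1$ independent surrogates (2) for the samples $w\mapsto F(x^j+\Lambda_jw;\xi)/\Lambda_j$. Let $\hat f_j$ be their pointwise median.
> 2. Let $w^j$ minimize $\hat f_j(w)+(j+1)\mu\|w\|$ over $\|w\|\le1$. Set $x^{j+1}=x^j+\Lambda_jw^j$.
>
> **Output:** $x^J$.

If $d>d':=\lceil(96G/\epsilon)^2\rceil$, we first draw $\Gamma\in\mathbb R^{d'\times d}$ with independent $N(0,1/d')$ entries. We run Algorithm 1 on the samples $y\mapsto F(\Gamma^\top y;\xi)$ with input $(5G,\Delta,\epsilon/4,\delta/\sqrt{12d})$, and return $\Gamma^\top x^J$. Random projection was used for stationarity in linear models in [21].

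### 2.3 Convergence Analysis

**Assumption 1.** The graph is connected and $f(0)-\inf f\le\Delta$.

**Assumption 2 (rank $k$).** $F(x;\xi)=\phi_\xi(A_\xi x)$, where $A_\xi\in\mathbb R^{k\times d}$ has orthonormal rows, $\phi_\xi$ is $G_\xi$-Lipschitz, and $\mathbb EG_\xi^2\le G^2$. Both $A_\xi$ and $\phi_\xi$ are unknown.

**Assumption 3.** Every $F(\cdot;\xi)$ is $L$-smooth.

**Remark 1.** Assumption 3 is the smoothness condition of [6]. The Lipschitz bound takes the place of the weaker variance and dissimilarity conditions used there. Unlike DZOVR, our methods evaluate a sample at many points.

**Theorem 1.** *Let Assumptions 1 and 2 hold with $k\le2$, and let $0<\epsilon\le G$ and $\delta>0$. The method above finds a $(\delta,\epsilon)$-near-stationary point with sampling complexity*
$$\tilde O\Big(\frac{G^2}{n\epsilon^2}\min\Big\{d,\frac{G^2}{\epsilon^2}\Big\}\Big)$$
*and $O(\log(2+d\Delta/(\delta\epsilon)))$ exchanges.*

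**Remark 2.** Step 2 needs no queries, but a search over the ball takes time exponential in $\min\{d,d'\}$. The difference step $t$ has polynomially many bits. Under Assumption 3, an inverse polynomial step suffices, because Taylor's theorem then replaces Lemma 1.

**Remark 3.** By Lemma 3, one surrogate also yields an $\epsilon$-accurate *global* minimizer over a ball of radius $\Lambda$ from $\tilde O(dG^2\Lambda^2\epsilon^{-2})$ values, taken anywhere in $\mathbb R^d$. This is the rate of convex two-point optimization [22].

Our second method runs SPIDER [1] on stored samples. Once a sample's directions have been learned, each of its gradients costs $\tilde O(k)$ values instead of $d$.

**Theorem 2.** *Let Assumptions 1–3 hold with $G_\xi\le G$, and let $\epsilon^2\le\min\{G^2,L\Delta\}$. A method running in time polynomial in $d$, $G/\epsilon$ and $L\Delta/\epsilon^2$ finds a point with $\|\nabla f\|\le\epsilon$. Its sampling complexity is*
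$$\tilde O\Big(\frac{kGL\Delta}{n\epsilon^3}+\frac{kd^2G^2}{n\epsilon^2}\Big)\ \text{ for every }k,\qquad \tilde O\Big(\frac{GL\Delta}{n\epsilon^3}+\frac{d(G^2+L\Delta)}{n\epsilon^2}\Big)\ \text{ for }k=1.$$

## 3 Lower Bounds

Both bounds hold for all randomized methods on every graph. In the hard instances all nodes have the same distribution.

**Theorem 3.** *Let $\epsilon^2\le c\min\{G^2,L\Delta\}$. Under Assumptions 1–3 with $k=1$, finding a point with $\|\nabla f\|\le\epsilon$ has sampling complexity*
$$\Omega\Big(\frac{G^2}{n\epsilon^2}\min\Big\{d,\frac{G^2}{\epsilon^2},\frac{L\Delta}{\epsilon^2}\Big\}\Big).\tag{3}$$
*Without Assumption 3, the bound with the last entry of the minimum omitted holds for $(\delta,\epsilon)$-near-stationarity whenever $\delta\le\Delta/(200\epsilon)$. Requiring $G_\xi\le G$ loses at most a logarithmic factor.*

Theorem 1 is therefore optimal up to logarithms. Combining it with Theorem 3 and Lemma 4 settles the smooth case as well.

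**Corollary 1.** *Under Assumptions 1–3 with $k\le2$ and $\epsilon^2\le c\min\{G^2,L\Delta\}$, the minimax sampling complexity equals (3) up to logarithmic factors. Theorem 2 and Lemma 4 attain it in polynomial time if $k=1$, $G_\xi\le G$, $L\Delta\le G^2$ and $d\ge L\Delta/(G\epsilon)$.*

**Theorem 4.** *Let $h\ge11$ and $d\ge1+3h(4h+2)$. Under Assumptions 1–3 with $k=3$ and $G_\xi\le G=L=\Delta=1$, finding a point with $\|\nabla f\|\le\epsilon$ has sampling complexity at least*
$$c_h\,n^{-1}\epsilon^{-3+33/(h+4)}$$
*for all sufficiently small $\epsilon$. This remains true if a query also returns $A_\xi$ and the sample function on a neighborhood of the query point.*

**Corollary 2.** *For smooth, uniformly Lipschitz samples in fixed dimension $d$, the optimal exponent of $1/\epsilon$ is $2$ when $k\le2$. It lies between $3-O(d^{-1/2})$ and $3$ when $k\ge3$.*

**Remark 4.** The proof of Theorem 4 hides a descent path behind wells at many scales. Multiscale hidden paths give the noiseless fixed-dimension bounds of [23, 24], and Gaussian noise that withstands sample reuse appears in [8]. The additional difficulty here is that each sample may depend on only three linear forms. We meet it by writing the objective as an average of its three-dimensional Radon projections. A well of depth $\epsilon\Lambda$ hidden in a box of side $\Lambda$ then takes about $\Lambda^k/(\epsilon\Lambda)^2$ queries to detect, while walking to it takes $\Lambda/\epsilon^2$. These costs agree at $k=3$.

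## 4 Conclusion

The rate $\epsilon^{-3}$ of zeroth-order variance reduction is suboptimal for samples of rank one or two, and essentially optimal from rank three on. For every fixed rank, the factor $d$ can be moved to a lower-order term. The results are theoretical, and we report no experiments.

Three questions remain. Can the rate of Theorem 1 be reached in polynomial time when $1\ll d\ll1/\epsilon$? Can the $d^2$ in Theorem 2 be reduced to $d$ for every rank? Can the loss in the exponent of Theorem 4 be removed?

## References

1. C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS, 2018.
2. R. Xin, U. Khan, S. Kar. A hybrid variance-reduced method for decentralized stochastic non-convex optimization. ICML, 2021.
3. Y. Arjevani et al. Lower bounds for non-convex stochastic optimization. Math. Program., 2023.
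4. S. Ghadimi, G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. SIAM J. Optim., 2013.
5. X. Yi, S. Zhang, T. Yang, K. H. Johansson. Zeroth-order algorithms for stochastic distributed nonconvex optimization. Automatica, 2022.
6. H. Chen, J. Chen, K. Wei. A zeroth-order variance-reduced method for decentralized stochastic non-convex optimization. arXiv:2310.18883.
7. G. Kornowski, O. Shamir. An algorithm with optimal dimension-dependence for zero-order nonsmooth nonconvex stochastic optimization. JMLR, 2024.
8. Y. Xia, X.-T. Yuan. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652.
9. G. Kornowski, O. Shamir. Oracle complexity in nonsmooth nonconvex optimization. JMLR, 2022.
10. S. Malladi et al. Fine-tuning language models with just forward passes. NeurIPS, 2023.
11. P. Yue, L. Yang, C. Fang, Z. Lin. Zeroth-order optimization with weak dimension dependency. COLT, 2023.
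12. S. Mei, Y. Bai, A. Montanari. The landscape of empirical risk for nonconvex losses. Ann. Statist., 2018.
13. D. Foster, A. Sekhari, K. Sridharan. Uniform convergence of gradients for non-convex learning and optimization. NeurIPS, 2018.
14. A. Cohen et al. Capturing ridge functions in high dimensions from point queries. Constr. Approx., 2012.
15. M. Fornasier, K. Schnass, J. Vybíral. Learning functions of few arbitrary linear parameters in high dimensions. Found. Comput. Math., 2012.
16. B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. J. Comput. Syst. Sci., 2008.
17. S. Heinrich. Multilevel Monte Carlo methods. Large-Scale Scientific Computing, 2001.
18. I. Ekeland. On the variational principle. J. Math. Anal. Appl., 1974.
19. Z. Allen-Zhu. How to make the gradients small stochastically. NeurIPS, 2018.
20. S. Bubeck, D. Mikulincer. How to trap a gradient flow. SIAM J. Comput., 2024.
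21. R. Arora et al. Faster rates of convergence to stationary points in differentially private optimization. ICML, 2023.
22. J. Duchi, M. Jordan, M. Wainwright, A. Wibisono. Optimal rates for zero-order convex optimization. IEEE Trans. Inf. Theory, 2015.
23. H. Zhou, C. Liu, T. Suzuki. Gradient descent is optimal for nonconvex optimization when $d\ge7$. arXiv:2612.39689.
24. W. Ou, A. Paudice, X. Wang. Finding stationary points in fixed dimension. arXiv:2612.42959.
25. D. Haussler, E. Welzl. $\varepsilon$-nets and simplex range queries. Discrete Comput. Geom., 1987.
26. A. Maurer. A vector-contraction inequality for Rademacher complexities. ALT, 2016.
27. J. Tropp. An introduction to matrix concentration inequalities. Found. Trends Mach. Learn., 2015.
28. I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. Ann. Probab., 1994.
29. J. Dorronsoro. A characterization of potential spaces. Proc. Amer. Math. Soc., 1985.

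## Appendix A. Useful Lemmas

Besides symmetrization and the sub-Gaussian maximal inequality, we use four standard facts.

- **(F1)** [25] For a family of sets of VC dimension $v$, a sample of $C\eta^{-1}(v\log(2/\eta)+\log(1/p))$ independent points meets every member of measure greater than $\eta$, with probability at least $1-p$.
- **(F2)** [26] If $\psi_i$ is $M_i$-Lipschitz with $\psi_i(0)=0$, $U_i$ has at most $k$ orthonormal rows, and the $\varepsilon_i$ are random signs, then $\mathbb E\sup_{\|w\|\le1}|\sum_i\varepsilon_i\psi_i(U_iw)|\le C(k\sum_iM_i^2)^{1/2}$.
- **(F3)** [27] For independent $d\times d$ matrices with $0\preceq X_i\preceq RI$, we have $\mathbb E\|\sum X_i\|\le2\|\sum\mathbb EX_i\|+R\log d$. If $\sum\mathbb EX_i=NI$, then $\sum X_i\succeq NI/2$ except with probability $de^{-N/(8R)}$.
- **(F4)** [28] A Euclidean martingale started at zero, with increments bounded by $c_i$, has norm above $\eta$ with probability at most $2\exp(-\eta^2/(2\sum c_i^2))$.

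In Lemmas 1–4 we have $k\le2$. The first lemma is a simple form of quantitative differentiation [29]. Let $\phi_t$ be the mollification of $\phi$ by a fixed smooth density $\omega$, rescaled to be supported in the ball of radius $t$.

**Lemma 1.** *Let $\phi:\mathbb R^k\to\mathbb R$ be $M$-Lipschitz and $\|\alpha\|\le1$. If $b\sim N(0,I_k)$ and $\log(1/t)$ is uniform on $[S,2S]$, then*
$$\mathbb E\Big|\frac{\phi(b+t\alpha)-\phi(b)}t-\langle\nabla\phi_t(b),\alpha\rangle\Big|^2\le\frac{CM^2}S.$$

*Proof.* Fix a unit cube. For $b$ in the cube, we may subtract a constant from $\phi$ and multiply by a cutoff without changing the expression. This gives $\tilde\phi$ with $\|\nabla\tilde\phi\|_{L^2}\le CM$. The expression applies to $\tilde\phi$ the Fourier multiplier
$$m_t(\zeta)=\frac{e^{it\langle\alpha,\zeta\rangle}-1}{t}-i\langle\alpha,\zeta\rangle\hat\omega(t\zeta),\qquad |m_t(\zeta)|\le C\|\zeta\|\min\Big\{t\|\zeta\|,\frac1{t\|\zeta\|}\Big\}.$$
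Hence $\int_0^\infty|m_t(\zeta)|^2\,dt/t\le C\|\zeta\|^2$. The density of $t$ is at most $1/(St)$, so Plancherel's theorem bounds the integral over the cube by $CM^2/S$. Sum over the cubes of a lattice, weighted by the maximum of the Gaussian density on each. ∎

**Lemma 2.** *Let $F(x)=\phi(Ax)$ with $\phi$ being $M$-Lipschitz. The model $F_r$ has rank at most $k$, is $CM$-Lipschitz on the unit ball, vanishes at $0$, and satisfies*
$$\mathbb E\sup_{\|x\|\le1}|F_r(x)-F(x)+F(0)|^2\le CM^2r^2.$$

*Proof.* The first three claims follow from the interpolation. They bound the error by $CM$, so we may discard events of probability $O(r^2)$.

Put $v_l=A^\top\nabla\phi_t(Ag_l)$, and let $E$ have rows $e'_i$. The matrix $EA^\top$ is a $k\times k$ Gaussian matrix whose rows have been divided by the norms of standard Gaussian vectors in $\mathbb R^d$. Its least singular value is therefore at least $r^3/\sqrt d$, except with probability $O(r^2)$. Define $\hat v_l$ for all $l$, whether queried or not. By Lemma 1 and Markov's inequality, except with probability $O(r^2)$,
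$$\|y_l-Ev_l\|\le Mr^4/\sqrt d\quad\text{and}\quad\|\hat v_l-v_l\|\le Mr^4/\sqrt d\qquad\text{for all }l.$$

By maximality of the volume and Cramer's rule, each $y_l$ equals $\sum_ic_iy_{l_i}$ with $|c_i|\le1$, where the $l_i$ are the chosen indices. The vector $v_l-\sum_ic_iv_{l_i}$ lies in the row space of $A$, so its norm is at most $(k+1)Mr$. Thus no $Ag_l$ belongs to
$$\mathcal B=\{b\in\mathbb R^k:\operatorname{dist}(A^\top\nabla\phi_t(b),\hat V)>(2k+1)Mr\}.$$
Given $t$, this set is defined by a quadratic inequality in $\nabla\phi_t(b)$, and such sets have bounded VC dimension. By (F1), its Gaussian measure is at most $r^k$, except with probability $r^2$.

Let $\|x\|\le1$, let $x'$ be its projection onto $\hat V$, and put $e=x-x'$. We may assume $Ae\ne0$, since otherwise $F(x)=F(x')$. Let $b=A(x'+se)+y$, with $s$ uniform on $[0,1]$ and $y$ uniform in the ball of radius $r$. Then $\|b\|\le2$, and $b$ has density at most $Cr^{1-k}/\|Ae\|$.

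The quantity $|\langle\nabla\phi_t(b),Ae\rangle|$ is at most $(2k+1)Mr$ off $\mathcal B$, because $e\perp\hat V$. It is at most $M\|Ae\|$ everywhere. Its mean is therefore at most $CMr$. Integrating in $s$ and using $t\le r$ gives $|F(x)-F(x')|\le CMr$. Interpolation adds another $CMr$. ∎

**Lemma 3.** *The surrogate (2) uses $\tilde O(d\tau^{-2})$ evaluations, and*
$$\mathbb E\sup_{\|w\|\le1}|\hat f(w)-f(w)+f(0)|\le C_0G\tau\log^{3/2}(2/\tau).$$

*Proof.* Level $j$ costs $N_j\tilde O(d+4^j)=\tilde O(d\tau^{-2})$. The means of the levels telescope, so Lemma 2 bounds the bias by $CG\tau$.

We bound the expected uniform deviation of level $j$ in two ways. Symmetrization and (F2), applied to each of the two models, give $CG/\sqrt{N_j}$. Symmetrization, a $\tau$-net of size $(3/\tau)^d$ and Lemma 2 give
$$CG\Big(\tau+2^{-j}\sqrt{d\log(3/\tau)/N_j}\Big).$$
The smaller of the two is at most $CG\tau\sqrt{\log(3/\tau)}$. Sum over the $\ell+1$ levels. ∎

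The next lemma is the trace argument of [10, 11].

**Lemma 4.** *Under Assumptions 1–3, with $\epsilon^2\le\min\{G^2,L\Delta\}$, stochastic gradient descent finds a point with $\|\nabla f\|\le\epsilon$ using $O(L\Delta G^2\epsilon^{-4})$ values.*

*Proof.* Let $\Sigma=\mathbb EA_\xi^\top A_\xi$, which has trace $k$. Then $f(x+u)\le f(x)+\langle\nabla f(x),u\rangle+\frac L2u^\top\Sigma u$. For $u\sim N(0,I)$ and $t=c\epsilon/L$, put
$$\hat g=\frac{F(x+tu;\xi)-F(x-tu;\xi)}{2t}\,u=(\langle\nabla F,u\rangle+e)u,\qquad|e|\le\tfrac{Lt}2\|A_\xi u\|^2.$$
The bias of $\hat g$ is at most $CLt$, and $\mathbb E\hat g^\top\Sigma\hat g\le CG^2$ by Cauchy–Schwarz. After $K$ steps of size $\alpha=c\epsilon^2/(LG^2)$, a uniformly chosen iterate satisfies
$$\mathbb E\|\nabla f\|^2\le 2\Delta/(\alpha K)+CL^2t^2+C\alpha LG^2.$$
This is at most $\epsilon^2/3$ for $K=CL\Delta G^2\epsilon^{-4}$. Apply Markov's inequality. ∎

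**Lemma 5.** *Let $F$ be $1$-smooth and $\sigma$-Lipschitz, with any rank $k$. Let $\Pi$ be an orthogonal projection of rank $d_0$, and let $\tau,p<1/2$ and $\sigma\ge1$. There is a procedure that, with probability at least $1-p$, answers every request $x$ with a vector within $5\tau$ of $\Pi\nabla F(x)$. It uses $\tilde O(k)$ values per request and $\tilde O(kd_0)$ further values in total.*

*Proof.* Draw a Gaussian matrix $\Psi$ with $k'=O(k+\log(1/p))$ rows. With probability $1-p$, it satisfies $\frac12\|v\|\le\|\Psi v\|\le2\|v\|$ on the $k$-dimensional space containing all gradients.

Store pairs $(y_l,z_l)$ that approximate $(\Psi\nabla F(x_l),\Pi\nabla F(x_l))$ within $\upsilon$, computed by finite differences. Put $H=\tau^2I+\sum_ly_ly_l^\top$. On request $x$, compute the corresponding $y$.

- If $y^\top H^{-1}y>1$, also compute $z$, store the pair and return $z$.
- Otherwise return $\sum_lc_lz_l$, where $c_l=y_l^\top H^{-1}y$.

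Each stored pair at least doubles $\det H$. Hence at most $\bar M=O(k'\log(k'\sigma/\tau))$ pairs are stored, and we abort if this is exceeded. Take $\upsilon=\tau/(1+\sqrt{\bar M})$.

In the second case, $\|c\|^2+\tau^2\|H^{-1}y\|^2\le1$ and $y-\sum c_ly_l=\tau^2H^{-1}y$. So $e=\nabla F(x)-\sum c_l\nabla F(x_l)$ has $\|\Psi e\|\le2\tau$, and $\|e\|\le4\tau$. The errors in the $z_l$ add at most $\tau$. ∎

## Appendix B. Proof of Theorem 1

**Without projection.** By Lemma 3, each surrogate has uniform error at most $\mu/4$ with probability at least $3/4$. By Hoeffding's inequality, all $J$ medians have this accuracy with probability at least $11/12$. On that event we show by induction that
$$f(x)\ge f(x^j)-j\mu\|x-x^j\|-2^{-j}\Delta\qquad\text{for all }x.\tag{4}$$

The case $j=0$ is Assumption 1. By (4), the function $f(x)+(j+1)\mu\|x-x^j\|$ exceeds $f(x^j)$ when $\|x-x^j\|>\Lambda_j$. Its global minimum therefore lies in the ball that is searched. The point $x^{j+1}$ attains this minimum up to $\mu\Lambda_j/2=2^{-j-1}\Delta$. The triangle inequality now gives (4) for $j+1$.

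Let $\bar x$ minimize $f(x)+\epsilon\|x-x^J\|$. By (4),
$$f(\bar x)+\epsilon\|\bar x-x^J\|\le f(x^J)\le f(\bar x)+\tfrac\epsilon2\|\bar x-x^J\|+2^{-J}\Delta,$$
so $\|\bar x-x^J\|\le\delta$. Moreover $f(x)\ge f(\bar x)-\epsilon\|x-\bar x\|$ for all $x$, so $\partial f(\bar x)$ contains a vector of norm at most $\epsilon$. The cost is $\tilde O(dG^2/\epsilon^2)$ values and $J$ exchanges.

**With projection.** Put $\psi(u)=\mathbb EG_\xi\|A_\xi u\|$. Since $|f(x+u)-f(x)|\le\psi(u)$, all Clarke subgradients of $f$ lie in
$$Z=\{v:\langle v,u\rangle\le\psi(u)\text{ for all }u\}.$$
Write the rows of $\Gamma$ as $g_l/\sqrt{d'}$. Symmetrization and the contraction principle give
$$\mathbb E\sup_{v\in Z}\Big(\sqrt{2/\pi}\,\|v\|-\frac1{d'}\sum_l|\langle g_l,v\rangle|\Big)\le\frac{2\,\mathbb E\psi(g_1)}{\sqrt{d'}}\le\frac{2\sqrt2\,G}{\sqrt{d'}}.$$
The average on the left is at most $\|\Gamma v\|$. By Markov's inequality, each of the following holds with probability at least $11/12$:

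- $\|v\|\le2\|\Gamma v\|+\epsilon/2$ for all $v\in Z$;
- $\|\Gamma\|^2\le12d$;
- $\mathbb E_\xi G_\xi^2\|A_\xi\Gamma^\top\|^2\le24G^2$.

The projected problem then satisfies Assumptions 1 and 2 with constant $5G$. Apply the first part to it, obtaining $\bar y$. The chain rule gives $v\in\partial f(\Gamma^\top\bar y)$ with $\|\Gamma v\|\le\epsilon/4$. Hence $\|v\|\le\epsilon$, and the output is within $\delta$ of $\Gamma^\top\bar y$. The total failure probability is at most $4/12$. ∎

For Corollary 1, apply the theorem with accuracy $\epsilon/2$ and $\delta=\epsilon/(2L)$, or use Lemma 4 when it is cheaper.

## Appendix C. Proof of Theorem 2

Replace $F(x)$ by $LF(\epsilon x/L)/\epsilon^2$. The smoothness and target accuracy become $1$, the Lipschitz constant $\sigma=G/\epsilon$, and the gap $T=L\Delta/\epsilon^2$.

**Outer loop.** Suppose $\|m^t-\nabla f(x^t)\|\le1/4$. Stop if $\|m^t\|\le3/4$, and otherwise set $x^{t+1}=x^t-m^t/(2\|m^t\|)$. Each step lowers $f$ by at least $1/8$. The method thus stops at a $1$-stationary point within $K=\lceil8T\rceil+1$ iterations. All iterates lie in the ball $X$ of radius $K$.

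**Pools.** Suppose we know orthogonal projections $\Pi_1,\dots,\Pi_q$ of ranks $d_j$ that sum to $I$, where $q=O(\log 2d)$. Suppose also that we know numbers $\lambda_j$ such that some matrices $0\preceq Q_\xi\preceq I$ satisfy
$$\nabla F(x;\xi)\nabla F(x;\xi)^\top\preceq\sigma^2Q_\xi\quad(x\in X),\qquad\|\Pi_j\,\mathbb EQ_\xi\,\Pi_j\|\le\lambda_j.\tag{5}$$
Let $f_j$ be the average of a pool of $N_j$ independent samples. Take a net of pairs $(x,u)$ with mesh $\varrho/\sigma$, where $x\in X$ and $u$ is a unit vector in the range of $\Pi_j$. Symmetrization, the maximal inequality and (F3) give
$$\mathbb E\sup_X\|\Pi_j(\nabla f_j-\nabla f)\|\le C\varrho+\frac{C\sigma}{N_j}\sqrt{d\log(K\sigma/\varrho)\,(N_j\lambda_j+\log d)}.$$
Put $\eta=1/(12q)$ and $\varrho=c/q^2$. With $N_j=\tilde O(d\lambda_j\sigma^2+\sqrt d\,\sigma)$, all these suprema are at most $\eta$ with probability at least $19/20$.

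**Tracking.** For each $j$, estimate $\Pi_j\nabla f_j(x^t)$ as follows. Every $\lceil\sigma\rceil$ steps, average the projected gradients of $b_0$ random pool members. At the other steps, add the average of $b$ projected differences $\nabla F(x^t)-\nabla F(x^{t-1})$ of random pool members.

With exact gradients, the error within an epoch is a martingale whose squared increment bounds sum to at most $4\sigma^2/b_0+\lceil\sigma\rceil/b$. By (F4), $b_0=\tilde O(\sigma^2)$ and $b=\tilde O(\sigma)$ keep all errors below $\eta$ with probability at least $19/20$.

Obtain the projected gradients from Lemma 5, with $\tau=\eta/(10\lceil\sigma\rceil)$ and total failure probability $1/20$. This adds at most $\eta$. The sum $m^t$ of the $q$ estimates has error at most $3q\eta=1/4$. The number of evaluations is
$$\tilde O\Big(k(T\sigma+\sigma^2)+k\sum_jd_jN_j\Big).\tag{6}$$
The choice $q=1$, $Q_\xi=I$, $\lambda_1=1$ proves the first bound.

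**Rank one.** If $d>T$, use Lemma 4. Otherwise write $F=\phi(\langle a,x\rangle)$, and call a sample *active* if $\max_{|s|\le K}|\phi'(s)|>1$. Put $Q_\xi=aa^\top$ for active samples and $Q_\xi=\sigma^{-2}aa^\top$ for the others.

To probe a sample, draw $12K$ points from $N(0,K^2I)$. Take difference quotients at these points along one random unit vector, with step $t=1/(8\sqrt d)$. Where the quotient is largest in absolute value, compute the finite-difference gradient and normalize it to $\hat a$, leaving zero unchanged.

For an active sample, with probability at least $3/4$ one of the points has $|\phi'|>1/2$. The selected point then has $|\phi'|\ge1/2-t$, and $\hat a$ is within $1/\sqrt d$ of $\pm a$. In that case $aa^\top\preceq2\hat a\hat a^\top+2I/d$.

Let $H$ be $I/d$ plus the average of $\hat a\hat a^\top$ over $Cd\log(2d)$ probed samples. By (F3), with probability at least $19/20$ we have $H\succeq\frac12(\mathbb E\hat a\hat a^\top+I/d)$. Hence $\mathbb EQ_\xi\preceq6H+\sigma^{-2}I$.

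The eigenvalues of $H$ lie in $[1/d,2]$ and sum to at most $2$. Let $\Pi_j$ project onto those in $(2^{1-j},2^{2-j}]$. Then $d_j\le2^j$, and (5) holds with $\lambda_j=24\cdot2^{-j}+\sigma^{-2}$. Therefore $\sum_jd_jN_j=\tilde O(d\sigma^2+d^2)$. Probing costs $\tilde O(dT+d^2)$. Since $d\le T$, (6) gives the second bound. ∎

## Appendix D. Proof of Theorem 3

We follow the use of Assouad's method in [22]. Let $Q$ be $12n$ times the sampling complexity. Stopping the method after $Q$ evaluations leaves success probability at least $7/12$.

Put $\beta=20\epsilon$ and $p=\lfloor\min\{d,G^2/(4\beta^2),L\Delta/\beta^2\}\rfloor$. Use only the first $p$ coordinates, and draw $v$ uniformly from $\{\pm\beta/\sqrt p\}^p$. A sample is one of the following, each with probability $1/2$:

- $\langle\zeta,x\rangle$, where $\zeta\sim N(-v,\frac{G^2}{2p}I)$;
- $H(x_i)$, where $i$ is uniform, $H(0)=0$, and $H'(s)$ is $p\beta^2s/\Delta$ clipped to $[-G,G]$.

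Assumptions 1–3 hold with $k=1$, and the gap is $\Delta/4$. The objective is $200\epsilon^2/\Delta$-smooth, so either kind of output has $\|\nabla f\|\le2\epsilon$. If $x_iv_i\le0$, then $|\partial_if(x)|\ge\beta/(2\sqrt p)$. A successful output thus has at most $p/25$ wrong signs.

Reveal the type of every sample, and the index $i$ for the second type. Orthogonalize each query to a linear sample against the earlier queries to that sample. A new query then returns $\langle\zeta,e\rangle$ for an adaptively chosen unit vector $e$, with fresh Gaussian noise.

Flipping $v_i$ contributes $4\beta^2e_i^2/G^2$ to the Kullback–Leibler divergence. The $p$ divergences between transcripts therefore sum to at most $4\beta^2Q/G^2$. By Pinsker's inequality, the expected fraction of wrong signs is at least
$$\tfrac12\Big(1-\sqrt{2\beta^2Q/(pG^2)}\Big).$$
It is also at most $5/12+1/25$. Hence $Q\ge cpG^2/\epsilon^2$.

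Without Assumption 3, take $L=\infty$. To enforce $G_\xi\le G$, divide the variance of $\zeta$ by $C\log(pG/\epsilon)$, and replace $\zeta$ by $-v$ whenever $\|\zeta+v\|>G/2$. The mean is unchanged, and with probability $99/100$ this happens in none of the first $pG^2/\epsilon^2$ samples. ∎

## Appendix E. Proof of Theorem 4

Let $D=4h+2$, and let $B$ be a large power of two. In this appendix constants may depend on $h$, the symbol $\lesssim$ also hides powers of $\log B$, and $o(1)$ refers to $B\to\infty$.

### E.1 The objective

Call the integers $1\le a<B^h$ *keys*. The *level* $\nu(a)$ is the number of trailing zeros of $a$ in base $B$. Let $p(a)$ be $a$ with its last nonzero digit set to zero, and put
$$a^+=a+B^{\nu(a)},\qquad a^-=a-B^{\max\{\nu(a)-1,0\}},\qquad S(a)=\{\text{keys }b:\ b\le a<b^+\}.$$
The set $S(a)$ consists of the nonzero numbers obtained by zeroing trailing digits of $a$. It has at most one key per level, and $S(0)=S(B^h)=\emptyset$. For every key $a$,
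$$S(a)=S(p(a))\cup\{a\},\quad S(p(a))\cup S(a^-)\subset S(a-1),\quad S(a-1)\setminus S(a)=\{b:b^+=a\}.\tag{7}$$

The variables are a clock $s\in\mathbb R$ and $3h$ registers $z_{j,i}\in\mathbb R^D$, where $0\le j<h$ and $i\in\mathbb Z/3$. Further coordinates are unused. A key $a$ of level $j$ uses the register $z[a]=z_{j,\,a/B^j\bmod3}$. It has an independent secret $u_a$, uniform in $[-B^j,B^j]^D$.

Let $\omega(z)=\exp(-\|z\|^2/(1-\|z\|^2))$ in the open unit ball, and $0$ outside. Then $\|\nabla\omega\|\ge\omega(1-\omega)$. Define
$$w_a=\omega(z[a]-u_a),\qquad W_a=\prod_{b\in S(a)}w_b,\qquad \pi_a=B^{-2}\sum_\rho\rho\,\omega\Big(\frac{z[a]-u_a}\rho\Big),$$
where $\rho$ ranges over the powers of two in $[1,12\sqrt DB^{\nu(a)}]$, and $W_0=1$. We think of $w_a$ as testing whether the secret has been supplied, and of $\pi_a$ as pulling the register toward it.

For $0\le a\le B^h$, put $t_a=\sum_{b=1}^aB^{\nu(b)}$. For keys put $H_a=t_a-t_{p(a)}$, so that $H_a\le hB^{\nu(a)+1}$. Let $R^\circ(s)$ interpolate linearly the values
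$$V_a=\sum_{b\in S(a)}H_bW_b\quad\text{at }s=t_a.$$
Set $R^\circ(s)=s$ for $s\le0$, and $R^\circ(s)=0$ for $s\ge t_{B^h}$. Convolve $R^\circ$ in $s$ with an even smooth density supported in $[-\frac18,\frac18]$. The result has the form
$$R=R_0(s)+\sum_aR_a(s)W_a.$$
Here $R_a\ge0$ is a smoothed trapezoid of height $H_a$ that rises on $[t_{a-1},t_a]$ and falls on $[t_{a^+-1},t_{a^+}]$. Since $|R_a''|\le CB$ and $R_a\ge0$, we have $(R_a')^2\le CBR_a$.

Let $\vartheta\ge0$ be smooth, equal to $1$ on $[-\frac18,\frac18]$, and supported in $[-\frac14,\frac14]$. Put
$$P=\sum_a\vartheta\Big(\frac{s-t_{a-1}}{a-a^-}\Big)W_{a^-}\pi_a+\sum_{a:\,a^+<B^h}\vartheta\Big(\frac{s-t_{a^+-1}}{B^{\nu(a)}}\Big)W_{a^+}\pi_a.$$
Let $U(z)$ be the sum of $\kappa(|y|-B^j)$ over all levels $j$ and all coordinates $y$ of the registers of that level. Here $\kappa$ is smooth and convex, vanishes on $(-\infty,0]$, and has slope $1$ on $[1,\infty)$. The unscaled objective is
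$$\Phi=s-2R-P+U.$$

Every term involving a key $a$ vanishes unless
$$t_{a-1}-B^{\nu(a)}/4\le s\le t_{a^+}+B^{\nu(a)}/4.$$
These intervals are disjoint for keys sharing a register. Indeed, such keys $a<a'$ of level $j$ satisfy $a'\ge a+3B^j$, so $t_{a'-1}\ge t_{a^+}+B^j$. At any time, at most one key per register is therefore relevant. In particular $|\partial_sP|\le C/B$.

**Lemma 6.** *If $\|\nabla\Phi\|\le cB^{-2}$, then $W_{B^h-1}>0$.*

*Proof.* Fix such a point, and consider a relevant key $a$. The function $-2R-P$ depends on $z[a]$ only through $r_a=\|z[a]-u_a\|$, and is nondecreasing in $r_a$. The function $U$ is nondecreasing along rays from $u_a$. So no terms cancel in the radial derivative, and
$$w_a(1-w_a)\,\partial R/\partial w_a\le\|\nabla\Phi\|.\tag{8}$$
Moreover $\|z[a]\|_\infty\le B^{\nu(a)}+1$, since otherwise some partial derivative has size at least $1$. Thus $r_a\le3\sqrt DB^{\nu(a)}$.

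The function $R$ is multilinear in the $w_a$. Replace them by independent Bernoulli variables $X_a$ with means $w_a$, and put $Y=\partial_sR(s,X)$. Since $\partial_s\Phi=1-2\mathbb EY-\partial_sP$, we have $\mathbb EY=\frac12+o(1)$.

At most $3h$ of the $R_b$ are nonzero at $s$, and $(R_b')^2\le CBR_b$. The Efron–Stein inequality and (8) give
$$\operatorname{Var}Y\le CB\sum_aw_a(1-w_a)\,\partial R/\partial w_a=o(1).$$
So $0<Y<1$ with probability at least $1/2$.

Now consider the slope of $R^\circ(\cdot,X)$ on $[t_{a-1},t_a]$.

- If $W_a(X)=1$, then $V_a=t_a$ and $V_{a-1}\le t_{a-1}$. The slope is at least $1$.
- If $W_a(X)=0$, then $V_a=V_{p(a)}\le V_{a-1}$ by (7). The slope is at most $0$.

The slope is $1$ before $t_0$, and at most $0$ after $t_{B^h-1}$. Hence $0<Y<1$ forces $|s-t_{b-1}|\le1/8$ for a unique $1\le b\le B^h$. If $b=B^h$, it also forces $W_{B^h-1}(X)=1$, which proves the lemma.

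If $b<B^h$, it forces $W_{b-1}(X)\ne W_b(X)$. By (7), one of at most $h+1$ events then occurs:

- $W_{b^-}(X)=1$ and $X_b=0$; or
- $W_b(X)=1$ and $X_a=0$, for some $a$ with $a^+=b$.

One of them has probability at least $1/(2h+2)$. By independence, there is a key $a$ for which both $1-w_a$ and the coefficient of $\pi_a$ in $P$ are at least $1/(2h+2)$. Then $r_a$ is bounded below by a positive constant, so some admissible $\rho$ puts $r_a/\rho$ in a fixed compact subinterval of $(0,1)$. This gives $\|\nabla\Phi\|\ge c'B^{-2}$, a contradiction when $c<c'$. ∎

Put $\lambda=B^{-h-2}$ and $f=\lambda\Phi$. The function $s-2R_0(s)$ is a smoothing of $|s|$, and $\sum_aH_a\le CB^{h+1}$. So $f$ has gap $o(1)$. Choose $B$ to be the largest power of two with $\epsilon\le c\lambda B^{-2}$. Then $\epsilon\asymp B^{-h-4}$, and Lemma 6 applies to every $\epsilon$-stationary point.

### E.2 Samples of rank three

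An *atom* is a function $H\chi(\mathsf D(x-x_0))$, where $H>0$ is its *height*. The map $\mathsf D$, its *type*, selects the clock and some registers and divides each by a power of two that is at least $1$. The shape $\chi$ is smooth and supported in a ball of radius $C$, and its derivatives of each order are bounded by a constant. Only the center $x_0$ depends on the secrets.

Each term of $P$ is a sum of $O(\log B)$ atoms. The same holds for $R_aW_a$: apply a dyadic partition of unity in the distance to the corners of the trapezoid. The *index* of an atom is the largest key it involves. There are $N\lesssim1$ types, and
$$\text{the atoms of index }a\text{ have total height}\lesssim B^{\nu(a)+1}.\tag{9}$$

Each $\chi$ is defined on some $\mathbb R^m$ with $m$ odd. Let $\Theta$ be a uniformly random $3\times m$ matrix with orthonormal rows. Polar coordinates give
$$\int_{\mathbb R^m}\psi=c_m\,\mathbb E\int_{\mathbb R^3}\psi(\Theta^\top\zeta)\|\zeta\|^{m-3}\,d\zeta.$$
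Applied to Fourier inversion, this is the Radon inversion formula
$$\chi(y)=\mathbb E\chi_\Theta(\Theta y),\qquad\chi_\Theta=c'_m(-\nabla^2)^{(m-3)/2}\Theta_\#\chi,$$
where $\Theta_\#$ integrates over the fibers of $\Theta$. The operator is local, so $\chi_\Theta$ again has bounded support and bounded derivatives.

With probability $1/2$, a sample is *public*. It is then a uniformly chosen one-variable summand of $\lambda(s-2R_0+U)$, multiplied by twice the number of summands.

Otherwise, draw a uniform type $\mathsf D$ and a matrix $\Theta$, and put
$$g(y)=-2N\sum_{\text{atoms of type }\mathsf D}H\chi_\Theta(y-\Theta\mathsf Dx_0),$$
where the atoms are those of $2R-2R_0+P$. Fix smooth translates $\vartheta_\ell$, $\ell\in\mathbb Z^3$, supported in the open cubes $\ell+(-1,1)^3$, with $\sum\vartheta_\ell^2=1$. On each cube let
$$Z_\ell=\sum_{i\in\mathbb Z^3}(1+\|i\|)^{-6}\zeta_{\ell i}e_i,$$
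with independent standard Gaussians $\zeta_{\ell i}$ and the real trigonometric basis $e_i$. The sample is
$$F(x)=\sum_\ell\big(\vartheta_\ell Y_\ell\big)(\Theta\mathsf Dx),\qquad Y_\ell=\lambda\vartheta_\ell g+B^{-1}Z_\ell,$$
where $Z_\ell$ is replaced by zero if $\|Z_\ell\|_{C^2}>\sqrt B$.

The noise is symmetric, so $\mathbb EF=f$. Every sample has rank at most three. By (9), its first and second derivatives are uniformly $o(1)$. Assumptions 1–3 therefore hold for large $B$.

### E.3 Information

We strengthen the oracle as follows. An *observation* names a sample and a cube and returns the whole function $Y_\ell$. Eight observations answer any query. We may assume that no observation is repeated, and that only the first $B^{3h}$ samples are used. Their types and matrices $\Theta$, and all public samples, are revealed at the start.

Two events have probability $1-o(1)$. First, no truncation is seen, since each has probability at most $2e^{-cB}$. We therefore ignore truncation. Second, every $3\times D$ block of every $\Theta$ that corresponds to a register has least singular value at least $1/B$. Indeed, the Gaussian small-ball bound shows that one block fails with probability $\lesssim B^{-(D-2)}=B^{-4h}$. We fix matrices with this property.

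An atom *hits* an observation $o$ if it has the type of that sample and its projected support meets that cube. If the atom contains a factor $w_b$, then for fixed $o$ and fixed other secrets,
$$\Pr\nolimits_{u_b}(\text{hit})\le CB^{3-3\nu(b)}.\tag{10}$$
This is because a three-dimensional orthogonal projection of $u_b$ must fall in a given ball of radius $CB$.

For a set $I$ of indices, put
$$e_I(o)=B^{-2h}\big(\text{total height of the atoms with index in }I\text{ that hit }o\big)^2.$$
The Cameron–Martin norm of $Z_\ell$ is bounded by a constant times the $C^6$ norm. For large $B$, deleting the atoms with index in $I$ thus changes the answer by at most $e_I(o)$ in Kullback–Leibler divergence, in either direction.

We compare experiments by the total variation distance between the joint laws of secrets and transcript. The chain rule and Pinsker's inequality give two rules for experiments that differ by deleting $I$.

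- **(H1)** If $\mathbb E\sum_te_I(o_t)\le\kappa$ in one of them, their distance is at most $\sqrt\kappa$.
- **(H2)** If $\sum_te_I(o_t)\le\kappa$ except with probability $p$ in one of them, their distance is at most $p+\sqrt\kappa$.

For (H2), condition on the secrets, stop both experiments just before the sum exceeds $\kappa$, and apply (H1).

Let $O_a$ be the oracle that retains only the atoms of index at most $a$. It depends only on $u_1,\dots,u_a$. Put $Q_j=B^{2h-20}(B/4)^{j-1}$.

**Lemma 7.** *Let $1\le j\le h$, and let $0\le b<B^h$ be a multiple of $B^j$. Consider any method that knows $u_1,\dots,u_b$ and makes $Q_j$ observations. Its experiments with the oracles $O_{b+B^j-1}$ and $O_{b+B^j-2B^{j-1}}$ have distance at most $\delta_j$, where $\delta_j=o(1)$ uniformly.*

*Proof.* For $j=1$, the oracles differ in a single index of level zero. By (9), $e_I\lesssim B^{2-2h}$, and (H1) applies.

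Assume the lemma for $j$, and let $b$ be a multiple of $B^{j+1}$. Put $Q=Q_{j+1}$ and
$$b_i=b+iB^j,\qquad b_i^\circ=b_{i+1}-2B^{j-1},\qquad I_i=(b_i,b_B),\qquad I_i'=[b_{i+1},b_B).$$
Call $O_{b_B-1}$ the true oracle.

*Later atoms are hidden.* Every atom with index $a\in I'_i$ contains a factor $w_{a'}$ with $a'>b_i^\circ$ and $\nu(a')\ge j-1$. Take $a'=B^j\lfloor a/B^j\rfloor$, except for the term $W_{a^-}\pi_a$ with $\nu(a)=j$, where we take $a'=a^-$. By (9), these atoms have total height $\lesssim B^{j+2}$. Cauchy–Schwarz and (10) show that, for every fixed $o$,
$$\mathbb E\big[e_{I'_i}(o)\mid u_1,\dots,u_{b_i^\circ}\big]\lesssim B^{-2h}\,B^{2j+4}\,B^{6-3j}=B^{10-j-2h}.$$
Since $Q\le B^{2h+j-20}$, any experiment that uses only the secrets up to $b_i^\circ$ satisfies
$$\mathbb E\sum_{t\le Q}e_{I_i'}(o_t)\le B^{-9}.\tag{11}$$

*Stopping times.* For fixed $o$, put $\bar e_i(o)=\mathbb E[e_{I_i}(o)\mid u_1,\dots,u_{b_i}]$. Let $\tau_i$ be the largest $t\le Q$ with $\sum_{t'\le t}\bar e_i(o_{t'})\le B^{-4}$, and put $\tau_i'=\min\{\tau_i+Q_j,Q\}$. An observation is named before it is answered, so $\tau_i$ is a stopping time for anyone who knows $u_1,\dots,u_{b_i}$.

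Let $\mathcal E_i$ be the experiment that answers with $O_{b_i}$ up to time $\tau_i$, and then with $O_{b_i^\circ}$ up to time $\tau'_i$. In its first phase the later secrets are independent of the transcript. By (H1), $\mathcal E_i$ and the true experiment have distance at most $B^{-2}$ up to time $\tau_i$.

To compare them up to time $\tau'_i$, we make three changes to $\mathcal E_i$.

1. Use $O_{b_{i+1}-1}$ in the second phase. This costs $\delta_j$ by induction, since a method that knows $u_1,\dots,u_{b_i}$ can simulate the first phase itself.
2. Use the true oracle in the second phase. By (11) and the first change, $\sum e_{I'_i}\le B^{-4}$ except with probability $B^{-5}+\delta_j$. By (H2), this change costs $\delta_j+2B^{-2}$.
3. Use the true oracle in the first phase. This costs $B^{-2}$.

*Progress.* In $\mathcal E_i$, the transcript is independent of the secrets after $b_{i+1}$. Since $I_{i+1}\subset I_i'$, (11) gives $\mathbb E\sum_{t\le\tau_i'}\bar e_{i+1}(o_t)\le B^{-9}$. So this sum is at most $B^{-4}$, except with probability $B^{-5}$. Transferring to the true experiment, first up to $\tau_i$ and then up to $\tau_i'$, we obtain
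$$\Pr(\tau_{i+1}<\tau_i)\le2B^{-2},\qquad\Pr(\tau_{i+1}<\tau'_i)\le2\delta_j+4B^{-2}.$$

Apply a union bound to the first events and Markov's inequality to the number of the second. With probability $1-O(\delta_j+1/B)$, the sequence $\tau_0,\dots,\tau_{B-2}$ is nondecreasing, and at least half of its steps satisfy $\tau_{i+1}\ge\tau'_i$. As $Q=BQ_j/4$, this implies $\tau_{B-2}=Q$.

Up to time $\tau_{B-2}$, the true experiment is within $B^{-2}$ of the experiment with $O_{b_{B-2}}$. This proves the lemma for $j+1$, with $\delta_{j+1}=O(\delta_j+1/B)$. ∎

**Completing the proof.** Apply Lemma 7 with $j=h$ and $b=0$. After $Q_h$ observations, the output is within $o(1)$ in total variation of being independent of $u_a$, where $a=B^h-B^{h-1}$.

This key belongs to $S(B^h-1)$. By Lemma 6, success requires $\|z[a]-u_a\|<1$, which therefore has probability $o(1)$. As in Appendix D, a method with sampling complexity below $Q_h/(96n)$ would succeed within $Q_h$ observations with probability at least $7/12$. Hence the sampling complexity is at least
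$$\frac{Q_h}{96n}\ge\frac{cB^{3h-21}}n\ge\frac{c_h}n\,\epsilon^{-3+33/(h+4)}.\qquad∎$$
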